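\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Rep}{\mathsf{Rep}}

\title{Optimally Fair Coin Flipping Implies Key Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties who exchange $r$ messages can flip a coin with bias $O(1/\sqrt r)$ using one-way functions, and with the optimal bias $O(1/r)$ using oblivious transfer. Is public-key cryptography necessary for the latter? Haitner, Makriyannis and Omri showed that it is when $r$ is a constant, and left growing $r$ open. We prove that for every polynomially bounded $r\to\infty$, a protocol with bias $O(1/r)$ implies infinitely-often key agreement.

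The proof adapts the division of labor between multiaccuracy and global calibration that Casacuberta, Gopalan, Kanade and Reingold used to construct hardcore measures. We combine it with a new protocol that distills a key from inverse-polynomial covariance, even when the eavesdropper can explain almost all of the correlation between the parties.

We also show that the requirement on the bias is close to the limit of such arguments. In an idealized model in which our reduction works, bias $O(\log^2 r/r)$ is achievable for every $r\to\infty$, yet key agreement is impossible.
\end{abstract}

\section{Introduction}

In a coin-flipping protocol, two parties generate a common random bit. The protocol is \emph{$\eps$-fair} if neither can bias the other's output by more than $\eps$, even by walking away in the middle. Cleve \cite{Cle86} proved that $r$ messages force $\eps=\Omega(1/r)$. One-way functions suffice for $\eps=O(1/\sqrt r)$ \cite{ABCGM85,Cle86}. Moran, Naor and Segev \cite{MNS09} matched Cleve's bound using oblivious transfer, and asked which assumptions such \emph{optimally fair} protocols require.

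\paragraph{Fairness and public-key cryptography.}
One line of work rules out particular kinds of constructions. After partial results in \cite{DLMM11,DMM14}, Maji and Wang showed that black-box use of one-way functions cannot beat $1/\sqrt r$ \cite{MW20}, and extended this to public-key encryption \cite{MW21}. These results leave room for a non-black-box construction from one-way functions.

A second approach is to derive a public-key primitive from the protocol itself. Haitner, Makriyannis and Omri \cite{HMO18} showed that for \emph{constant} $r$, bias below a small multiple of $1/\sqrt r$ implies infinitely-often key agreement. They left super-constant $r$ open, and we know of no later result of this kind for growing $r$, even for optimally fair protocols.

Their proof simulates the martingale attack of Cleve and Impagliazzo \cite{CI93}, using the dichotomy theorem of \cite{HNOSS18}. That theorem has constant error, and there is a natural obstacle to doing better. A predictor defines a candidate key-agreement protocol, and an eavesdropper for this protocol yields a better predictor. But the eavesdropper may be polynomially slower than the protocol it attacks, so one can afford only a constant number of improvements.

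\paragraph{Calibrated multiaccuracy.}
A predictor is \emph{multiaccurate} if its residual is uncorrelated with a class of tests \cite{TTV09,HKRR18}. It is \emph{calibrated} if its residual is uncorrelated with functions of its own predictions. The combination was introduced in \cite{GHKRW23}. Our starting point is the work of Casacuberta, Gopalan, Kanade and Reingold \cite{CGKR25}, who showed that the two properties do separate jobs in the hardcore lemma. Multiaccuracy makes a measure built from the residual hard, and a few calibration tests certify its density. Only the first job needs calls to a learner. See \cite{HV25,GPT26} for related developments.

This separation suits coin flipping, where each new eavesdropper is very expensive. We leave to calibration everything that needs many small updates, and show that a constant number of eavesdroppers can do the rest.

\paragraph{Our contributions.}
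\begin{itemize}
\item Optimally fair coin flipping, with any polynomial number of messages, implies infinitely-often key agreement. So a construction from one-way functions, black-box or not, would base such key agreement on one-way functions.
\item If key agreement does not exist, the outputs of every protocol satisfy two correlation inequalities with \emph{inverse-polynomial} error.
\item The question in \cite{HMO18} covers all biases $o(1/\sqrt r)$. We show that in an idealized model the implication already fails at bias $O(\log^2r/r)$. We do not decide the range between $\omega(1/r)$ and $o(1/\sqrt r)$ in the standard model.
\end{itemize}

\section{Overview of our Results}

We state the results here and defer formal definitions to Section~\ref{sec:prelim}. Bits take values in $\{\pm1\}$, and $n$ is the security parameter.

\subsection{Key Agreement from Optimal Fairness}

\begin{theorem}\label{thm:main}
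Suppose there is an $r$-message $\eps$-fair coin-flipping protocol with $\eps=O(1/r)$, and with $\eps\le1/(1000\sqrt r)$ for all large $n$. Then infinitely-often key agreement exists.
\end{theorem}

If $r\to\infty$, the second condition follows from the first. If $r$ is constant, the first is vacuous and we recover the theorem of \cite{HMO18}. As in that work, adversaries are uniform, and fairness is needed only against parties who follow the protocol until they halt.

For the proof, suppose there is no key agreement. Consider efficient predictors of the final coin from partial transcripts, and add up their squared losses over all $r$ time steps. This total could be as large as $r$. We show that some predictor has total loss within $O(\eps r)=O(1)$ of the best possible. We then show that every predictor this good can be improved by a constant. After constantly many improvements we have a contradiction.

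\subsection{Correlation Inequalities with Inverse-Polynomial Error}

For a prediction $f$ of a target $s$, let $\gain(f;s)=\E[2fs-f^2]$. This is the amount by which $f$ beats the prediction $0$ in squared loss.

\begin{theorem}\label{thm:dich}
Suppose infinitely-often key agreement does not exist. Consider any efficient protocol in which the parties output $u,v\in[-1,1]$, and let $\gamma=1/\poly(n)$. There are efficient randomized functions $f,g,h$ of the transcript, with values in $[-1,1]$, such that for all large $n$,
\begin{align}
\E[uv]&\le12\gain\big(h;\tfrac{u+v}2\big)+\gamma,\label{eq:crude}\\
\E[uv]&\le\gain\big(f;\tfrac{u+v}2\big)+19\gain\big(g;\tfrac{u-v}2\big)+\gamma.\label{eq:sharp}
\end{align}
\end{theorem}

The important constant is the coefficient $1$ in \eqref{eq:sharp}. Suppose $u,v$ are the bits that the parties would output if abandoned. Fairness makes $u-v$ unpredictable, so a single predictor $f$ explains all but $O(\eps)$ of their correlation. Reaching this accuracy through \eqref{eq:crude} would take about $\log r$ successive eavesdroppers.

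\paragraph{Amplifying small covariance.}
Inequality \eqref{eq:crude} rests on Maurer's advantage distillation \cite{Mau93}; see \cite{HMSS19} for a related use. For \eqref{eq:sharp}, we must get a key when the eavesdropper explains all but a $\gamma$ fraction of the correlation. Multiplying two independent samples doubles the unexplained fraction, but weakens the correlation. A constant-size repetition step restores it. Alternating the two keeps the correlation at an unstable fixed point, in the spirit of \cite{Val84,Hol05}.

The danger is that the eavesdropper's information about $u-v$ grows faster than the unexplained covariance. We convert both into small perturbations of the same random angles, so that the same gradient governs the growth of both.

\subsection{Nearly Optimal Fairness without Key Agreement}

In Section~\ref{sec:barrier} we define a \emph{session model}, in which executions are supplied by a dealer and more running time buys more information about them.

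\begin{theorem}\label{thm:barrier}
For every polynomially bounded $r\to\infty$, there is a dealer in the session model for which $r$-message $O(\log^2r/r)$-fair coin flipping exists and infinitely-often key agreement does not.
\end{theorem}

\section{Notation \& Preliminaries}\label{sec:prelim}

\emph{Efficient} means uniform probabilistic polynomial time. Real numbers are computed with exponentially small error, which we suppress. A party \emph{rounds} $u\in[-1,1]$ by privately drawing a bit with mean $u$. We write $\clip$ for truncation to $[-1,1]$.

\subsection{Coin Flipping and Key Agreement}

An $r$-message coin-flipping protocol is an efficient protocol in which Alice and Bob speak alternately and, when both are honest, output the same uniform bit $C$. Bob's \emph{backup} $b_t$ is the bit he outputs if Alice sends nothing after the first $t$ messages. It is determined by his coins and those messages. Alice's backup $a_t$ is defined symmetrically.

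\begin{definition}
The protocol is \emph{$\eps$-fair} if, against every efficient party whose only deviation is to halt early, the honest party's expected output lies in $[-2\eps,2\eps]$ for all large $n$.
\end{definition}

\begin{definition}
An efficient protocol is \emph{correct} if the parties' output bits agree except with negligible probability. It is an \emph{infinitely-often key agreement} if, in addition, there is an infinite set of $n$ on which every efficient eavesdropper has negligible advantage in guessing Alice's bit from the transcript.
\end{definition}

\begin{lemma}\label{lem:eve}
If a correct protocol is not an infinitely-often key agreement, then some efficient eavesdropper has advantage $1/\poly(n)$ for all large $n$.
\end{lemma}
\begin{proof}
Suppose that for each $k$ there are infinitely many $n$ at which the first $k$ machines, each run for $n^k$ steps, all have advantage below $n^{-k}$. Choosing such an $n_k>n_{k-1}$ for each $k$ gives an infinite set on which the protocol is secure. So for some $k$ and all large $n$, one of these machines has advantage at least $n^{-k}$. The eavesdropper finds one with half this advantage by sampling executions.
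\end{proof}

\subsection{Sources and Gadgets}

A \emph{source} is a random triple $(e,a,b)$, where $a,b$ are bits and $e$ is the view of the eavesdropper Eve. Define
\[x=\E\big[\tfrac{a+b}2\,\big|\,e\big],\qquad y=\E\big[\tfrac{a-b}2\,\big|\,e\big],\]
\[\alpha=\E[ab],\qquad\xi=\E[x^2],\qquad\eta=\E[y^2],\qquad J=\E[\Cov(a,b\mid e)]=\alpha-\xi+\eta.\]
Both $\xi$ and $\eta$ are suprema of gains over functions $f(e)\in[-1,1]$. Hence all four parameters are $O(1)$-Lipschitz in statistical distance.

The parties may draw independent samples from a source. For each sample, they publicly choose its \emph{orientation}, that is, which of them receives $a$. A \emph{gadget} is a protocol that turns such samples into one sample of a new source, whose first component is everything Eve has seen. Its \emph{cost} is a bound on its expected running time that holds for all sources. Costs multiply under composition. By coupling, changing the input source by $\zeta$ in statistical distance changes the output by at most $\zeta$ times the cost.

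We use three basic gadgets.
\begin{itemize}
\item \emph{Product:} each party multiplies its bits from several samples.
\item \emph{Halving:} each party multiplies its bit by $1/2$ and rounds.
\item \emph{Repetition} $\Rep_m$: the parties draw $m$ samples, and each announces whether its $m$ bits are equal. They retry until both say yes, and output their first bits.
\end{itemize}
An attempt of $\Rep_m$ succeeds with probability at least $4^{1-m}$. Failed attempts are independent of the successful one, so we may omit them from Eve's view.

The following is a standard consequence of information reconciliation and privacy amplification \cite{Mau93,HR05}.

\begin{fact}\label{fact:amp}
There are a constant $\eps_0>0$ and a $\poly(n)$-time protocol with the following properties. On every source with $\Pr[a\ne b]\le\eps_0$, the output bits agree except with probability $2^{-n}$. If also $\E|\E[a|e]|\le\eps_0$, then Alice's output is $2^{-n}$-close to uniform given Eve's view.
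\end{fact}

Call a source \emph{good} if both $\Pr[a\ne b]$ and $\E|\E[a|e]|$ are at most $\eps_0/10$.

\section{Distilling a Key from Small Covariance}

This section is information-theoretic. The protocol is not told the source.

\begin{theorem}\label{thm:distill}
There is a protocol running in time $\poly(n,1/\gamma)$ whose output bits agree except with probability $2^{-n}$ on every source. Alice's output is $2^{-n}$-close to uniform given Eve's view whenever
\[\text{(i)}\ \ \alpha\ge12\xi+\gamma\qquad\text{or}\qquad\text{(ii)}\ \ \alpha\ge\xi+19\eta+\gamma.\]
\end{theorem}

A \emph{$\gamma$-list} is a list of gadgets of cost $\poly(1/\gamma)$ that can be generated in time $\poly(1/\gamma)$. We will construct one that contains, for each source satisfying (i) or (ii), a gadget making that source good.

\subsection{Advantage Distillation}

\begin{lemma}\label{lem:rep}
There is a $\gamma$-list such that every source satisfying (i) is made good by some gadget on the list.
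\end{lemma}
\begin{proof}
Multiply both bits by a public random sign, and halve. The new source has uniform marginals, $\gamma/4\le\alpha\le1/4$ and $\xi\le\alpha/12$. Also, $\alpha_e=\E[ab|e]\ge-1/4$.

Given $e$, the outcomes $(1,1)$ and $(-1,-1)$ have probabilities $(1+\alpha_e\pm2x)/4$. So the laws of $e$ given these two outcomes have Bhattacharyya coefficient
\[\frac{\E\sqrt{(1+\alpha_e)^2-4x^2}}{1+\alpha}\ge1-\frac{16}3\xi\ge1-\frac{4\alpha}9\ge e^{-\alpha/2},\]
where the first step uses $\sqrt{1-z}\ge1-z$.

Compose $\Rep_2$ with itself $j$ times. This gives the same source as $\Rep_m$ for $m=2^j$, at cost $\poly(m)$. The parties now disagree with probability at most $\big(\frac{1-\alpha}{1+\alpha}\big)^m\le e^{-2\alpha m}$, and agree with probability at least $1/2$. Given that they agree, their bit is uniform and Eve's two possible views have coefficient at least $e^{-\alpha m/2}$. A test between two equally likely laws errs with probability at least a quarter of their squared coefficient. So Eve errs with probability at least $e^{-\alpha m}/8$ overall.

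Finally, take the product of $k=\lceil e^{3\alpha m/2}\rceil$ samples. The disagreement is at most $2e^{-\alpha m/2}$. The quantity $\E|\E[a|e]|$ is multiplicative, so it is at most $\exp(-e^{\alpha m/2}/4)$. The source is good if $\alpha m\in[c_1,2c_1]$ for a large constant $c_1$. This requires $m=O(1/\gamma)$ and $k=O(1)$, and we list all such choices.
\end{proof}

\subsection{Amplifying the Covariance}

The next lemma multiplies $J$ and $\eta$ by the same large factor.

\begin{lemma}\label{lem:phase}
There are constants $c,\gamma_0>0$ such that for every power of two $\gamma\le\gamma_0$, there is a $\gamma$-list with the following property. For every source with $\gamma\le J\le2\gamma$ and $\eta\le J$, some gadget on the list produces a source with
\[|J'-AJ|\le\gamma^{1.1}\quad\text{and}\quad|\eta'-A\eta|\le\gamma^{1.1},\qquad\text{for some }A\ge\gamma^{-c}.\]
\end{lemma}

Before proving it, we describe the recursion it uses. Set $m=100$. By the intermediate value theorem, there is $\alpha_*\in[0.04,0.05]$ with
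\[\alpha_*=\tanh\big(m\artanh(\alpha_*^2/4)\big).\]
Let $\rho=\sqrt{2\alpha_*}<0.32$. A \emph{stage} is the composition of three gadgets: the product of two samples, halving, and $\Rep_m$. The \emph{tree} of depth $d$ is the composition of $d$ stages. Its output is distributed as if we drew $(2m)^d$ independent leaves and conditioned on all repetition checks passing.

Consider one party whose leaf bits are independent, with means $\rho\cos\theta_l$. Let $Z(\theta)$ be the probability that all its checks pass. Let $F(\theta)$ be the mean of its output given that they do. Write $Z_j,F_j$ for these functions on the $2m$ subtrees. Then
\begin{equation}\label{eq:tree}
\begin{gathered}
z_i=\frac{F_{2i-1}F_{2i}}2,\qquad\Pi_\pm=\prod_{i=1}^m(1\pm z_i),\qquad D=\frac{\Pi_++\Pi_-}2,\\
F=\frac{\Pi_+-\Pi_-}{2D},\qquad Z=2^{1-m}D\prod_jZ_j.
\end{gathered}
\end{equation}
Since $D\ge2^{-m}$, both $F$ and $\log D$ are smooth functions of $(F_j)\in[-1,1]^{2m}$. By the chain rule there is a constant $C_0$ such that $L=C_0^d$ bounds the expected number of samples used by the tree, and
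\begin{equation}\label{eq:smooth}
\begin{gathered}
\|\nabla F\|_1\le L,\qquad|F(\theta+\zeta)-F(\theta)-\nabla F(\theta)\cdot\zeta|\le L\|\zeta\|_\infty^2,\\
|\log Z(\theta+\zeta)-\log Z(\theta)|\le L\|\zeta\|_\infty.
\end{gathered}
\end{equation}
Let $\nu_d$ be the distribution on vectors of angles with density proportional to $Z^2$, and let $A_d=\E_{\nu_d}\|\nabla F\|_2^2$.

\begin{lemma}\label{lem:growth}
$A_d\ge\alpha_*(3/2)^d$.
\end{lemma}
\begin{proof}
We show by induction that, in addition, $F$ is symmetric about $0$ under $\nu_d$ and $\E[F^2]=\alpha_*$. At depth $0$ we have $F=\rho\cos\theta$ with $\theta$ uniform, and all the claims hold.

To obtain $\nu_{d+1}$, draw the subtrees independently from $\nu_d$ and reweight by $D^2$. Before reweighting, the $z_i$ are independent and symmetric, with variance $s=\alpha_*^2/4$. Hence
\[\E[D^2]=\frac{(1+s)^m+(1-s)^m}2\le e^{ms},\qquad\E[D^2F^2]=\frac{(1+s)^m-(1-s)^m}2.\]
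The ratio of the second to the first is $\tanh(m\artanh s)=\alpha_*$. Negating every $z_i$ preserves $D$ and negates $F$, which gives the symmetry.

Differentiating \eqref{eq:tree} gives $\partial F/\partial z_1=D^{-2}\prod_{i>1}(1-z_i^2)$. The $z_i$ depend on disjoint sets of angles, so
\[A_{d+1}=\frac m{\E[D^2]}\,\E\Big[D^{-2}\,\|\nabla z_1\|_2^2\prod_{i>1}(1-z_i^2)^2\Big].\]
Fix the first two subtrees and the magnitudes $|z_i|$ for $i>1$. The mean of $D$ over the remaining signs is $1$, so the mean of $D^{-2}$ is at least $1$. Also, $\E\|\nabla z_1\|_2^2=\alpha_*A_d/2$. Since $m\alpha_*\ge4$ and $ms\le1/16$,
\[A_{d+1}\ge\frac{m\alpha_*}2(1-s)^{2m}e^{-ms}A_d\ge2\cdot\frac78\cdot\frac{15}{16}A_d\ge\frac32A_d.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
\emph{Reduction to angles.} Draw $k=\gamma^{-10}$ samples with random orientations, and a public uniform angle $\omega$. Let $U=\sum_ja_j/\sqrt k$ and $V=\sum_jb_j/\sqrt k$ be the normalized sums of Alice's and Bob's bits. They round $\kappa\cos(\omega+U)$ and $\kappa\cos(\omega+V)$ to bits $a'$ and $b'$. The list ranges over all multiples $\kappa\in[0,1]$ of $\gamma^2$.

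Eve knows $w=\omega+\sum_jx_j/\sqrt k$ and $\chi=\sum_jy_j/\sqrt k$. The angle $w$ is uniform and independent of $\chi$, and $\chi$ is symmetric with variance $\eta$. Given her view $e$, the samples are independent. So for $s,t\in\{0,\pm1\}$, Taylor expansion gives
\[\E\big[e^{\mathrm i(sU+tV)}\,\big|\,e\big]=\exp\Big(\mathrm i\E[sU+tV|e]-\frac1{2k}\sum_j\Var(sa_j+tb_j|e_j)+O(k^{-1/2})\Big).\]
Because orientations are random, each party's bit has expected conditional variance $v=1-\xi-\eta$. By Hoeffding's inequality, except with probability $\gamma^2$, the two average conditional variances are within $\gamma^2$ of $v$ and the average conditional covariance is within $\gamma^2$ of $J$. In that case, up to errors $O(\gamma^2)$,
\[\E[a'|e]=\kappa e^{-v/2}\cos(w+\chi),\qquad\E[b'|e]=\kappa e^{-v/2}\cos(w-\chi),\]
\[\E[a'b'|e]=\tfrac12\kappa^2e^{-v}\big(e^J\cos2\chi+e^{-J}\cos2w\big).\]
Since $e^{(J-v)/2}>0.6$, some $\kappa$ on the list has $\kappa e^{(J-v)/2}=\rho+O(\gamma^2)$. Fix this $\kappa$.

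Define an \emph{ideal source} with the same view $e$. It draws a hidden $\psi=\pm\sqrt J$ uniformly, and then draws two independent bits with means $\rho\cos(w+\psi+\chi)$ and $\rho\cos(w+\psi-\chi)$. We have $\cos\sqrt J=e^{-J/2}+O(\gamma^2)$ and $\cos2\sqrt J=e^{-2J}+O(\gamma^2)$. So the ideal source has the three conditional moments displayed above, up to $O(\gamma^2)$. These moments determine the law of two bits, and so the two sources are $O(\gamma^2)$-close.

Let $\tau=\gamma^{0.45}$. By Bernstein's inequality, $\Pr[|\chi|>\tau]\le\gamma^4$ for small $\gamma$. In the ideal source, replace $\chi$ by $0$ on this event. The sources remain $O(\gamma^2)$-close and $\chi$ remains symmetric. Its variance changes by $O(\gamma^2)$, by Cauchy--Schwarz and $\E[\chi^4]=O(1)$. Now $|\chi|,|\psi|\le\tau$ always.

\emph{Applying the tree.} Take the largest $d$ with $L=C_0^d\le\gamma^{-0.01}$, and let $A=A_d$. Lemma~\ref{lem:growth} gives $A\ge\gamma^{-c}$ for a constant $c>0$ and small $\gamma$. Apply the tree to the ideal source, and let $w,\chi,\psi$ now denote vectors indexed by the leaves.

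Conditioning on all checks passing reweights $(w,\chi,\psi)$ by
\[Z(w+\psi+\chi)\,Z(w+\psi-\chi)=Z(w)^2\,(1+O(L\tau)).\]
So up to a factor $1+O(L\tau)$ in density, $w$ has law $\nu_d$ while $\chi$ and $\psi$ keep their independent product laws. Given all three vectors, the output bits are independent. By \eqref{eq:smooth} their means are
\[F(w)+\nabla F(w)\cdot\psi\pm\nabla F(w)\cdot\chi+O(L\tau^2).\]
Eve knows $w$ and $\chi$, but not $\psi$. Given her view, the output bits therefore have covariance $J\|\nabla F(w)\|_2^2+O(L^3\tau^3)$, and their half-difference has mean $\nabla F(w)\cdot\chi+O(L\tau^2)$. Averaging the former and the square of the latter gives
\[J'=AJ+O(L^3\tau^3),\qquad\eta'=A\eta+O(L^3\tau^3).\]
Returning to the real source adds an error $O(L\gamma^2)$. Since $L^3\tau^3\le\gamma^{1.32}$, the lemma follows.
\end{proof}

\subsection{Putting the Gadgets Together}

\begin{proof}[Proof of Theorem~\ref{thm:distill}]
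Condition (ii) says that $J\ge20\eta+\gamma$. While $J<\gamma_0$, apply Lemma~\ref{lem:phase} with the power of two $\gamma_j$ satisfying $\gamma_j\le J<2\gamma_j$. If $\gamma_0$ is small enough, then $\gamma_{j+1}\ge\gamma_j^{1-c/2}\ge2\gamma_j$, and step $j$ increases $\eta/J$ by at most $4\gamma_j^{0.1}$. These increases sum to $O(\gamma_0^{0.1})$, so $\eta/J\le1/4$ throughout.

The numbers $\log(1/\gamma_j)$ decay geometrically, so the total cost is $\prod_j\poly(1/\gamma_j)=\poly(1/\gamma)$. For the same reason, each sequence $(\gamma_j)$ offers $\poly(1/\gamma)$ choices of gadgets. There are $O(1/\gamma)$ sequences with this rate of growth, so we can list every possibility.

At the end, $\alpha-(\xi+\eta)=J-2\eta\ge\gamma_0/2$. Take the product of $k$ randomly oriented samples. Its correlation is $\alpha^k$. The conditional mean of each party's bit has second moment $(\xi+\eta)^k$, which also bounds the new value of $\xi$. For a constant $k$ this is at most $\alpha^k/24$. Then (i) holds with a constant gap, and Lemma~\ref{lem:rep} applies.

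We thus have one $\gamma$-list that covers both (i) and (ii). Cut off each gadget at $10/\eps_0$ times its cost, which changes its output by at most $\eps_0/10$ in statistical distance. For each gadget, the parties reveal enough samples to estimate its disagreement probability within $\eps_0/4$. They keep it if the estimate is at most $3\eps_0/4$. They apply Fact~\ref{fact:amp} to each kept gadget with fresh samples, and output the product of the resulting keys.

With $\poly(n,1/\gamma)$ work, all the errors in these steps total at most $2^{-n}$. Every kept gadget yields matching keys. Under (i) or (ii), one kept gadget also yields a secret key, independent of the others, so the product is secret.
\end{proof}

\section{From Calibrated Multiaccuracy to Correlation Inequalities}

We now pass to efficient eavesdroppers, using the calibrated multiaccuracy loop of \cite{GHKRW23}. As in \cite{CGKR25}, multiaccuracy transfers hardness and calibration certifies the parameters. The handling of uniform hybrid arguments follows \cite{Hol05,VZ13}.

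\begin{proof}[Proof of Theorem~\ref{thm:dich}]
We prove \eqref{eq:sharp}. The proof of \eqref{eq:crude} is the same, with (i) in place of (ii).

Let $M$ be the transcript, and round $u,v$ to bits $a,b$. This changes none of the expectations in the theorem. Run the protocol of Theorem~\ref{thm:distill}, with parameter $\gamma/2$, on the source $(M,a,b)$. The parties choose orientations by exchanging roles. The resulting protocol is efficient and correct, and uses at most $q=\poly(n)$ samples. By Lemma~\ref{lem:eve}, some efficient Eve has advantage $\delta=1/\poly(n)$ for all large $n$. We fix this Eve for the rest of the proof.

We maintain a circuit $p$ mapping $M$ to a distribution on $\{\pm1\}^2$, initially uniform. It defines a \emph{model source}, in which $M$ is real and the two bits are drawn from $p(M)$. Write $x_p,y_p,\alpha_p,\xi_p,\eta_p$ for the quantities of this source. Note that $x_p$ and $y_p$ can be read off from $p(M)$. For a test $w(M,a,b)\in[-1,1]$, let $\err(w)$ be its mean in the real source minus its mean in the model.

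Suppose $\err(w)\ge\theta$. Add $\frac\theta4w(M,\cdot,\cdot)$ to $p(M)$ and project onto the simplex. This lowers the squared loss $\E\|\mathbf1_{(a,b)}-p(M)\|_2^2\in[0,2]$ by at least $\theta^2/4$. We repeat the following steps.
\begin{enumerate}
\item \emph{Calibration.} Consider the three tests $ab$, $x_p\cdot\frac{a+b}2$ and $y_p\cdot\frac{a-b}2$, and their negations. Either find one with error at least $\gamma/800$, update and restart the loop, or certify that all have error at most $\gamma/400$.
\item \emph{Stopping.} Either certify that $\alpha_p\le\xi_p+19\eta_p+3\gamma/4$ and stop, or certify that $\alpha_p\ge\xi_p+19\eta_p+\gamma/2$ and continue.
\item \emph{Multiaccuracy.} The model now satisfies (ii), so Eve has advantage at most $2^{-n}$ on it. Choose a random position among the $q$ samples. Fill earlier positions with real samples and later ones with model samples, and fix all other coins. Whether Eve guesses the key is now a test of the remaining sample. By the hybrid argument, its expected error is at least $\delta/(2q)$. Try polynomially many such tests, find one with error at least $\delta/(8q)$, and update.
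\end{enumerate}

Each decision has an inverse-polynomial gap, so sampling makes it correctly except with exponentially small probability. The bound on the squared loss allows only polynomially many updates. Each update adds a fixed polynomial to the size of $p$. Indeed, a calibration test reuses the value $p(M)$, and a multiaccuracy test contains model samples only as fixed strings. So the loop is efficient.

When it stops, calibration gives
\[\E[uv]\le\alpha_p+\frac\gamma{400},\qquad\xi_p\le\gain\big(x_p;\tfrac{u+v}2\big)+\frac\gamma{200},\qquad\eta_p\le\gain\big(y_p;\tfrac{u-v}2\big)+\frac\gamma{200}.\]
Together with the stopping condition, these give \eqref{eq:sharp} for $x_p,y_p$ with error $0.9\gamma$. The algorithms $f$ and $g$ run the loop and then evaluate $x_p$ and $y_p$. The remaining slack absorbs the failure probability.
\end{proof}

\section{From Optimal Fairness to Key Agreement}

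In this section we prove Theorem~\ref{thm:main}. Assume that infinitely-often key agreement does not exist. Append a message announcing $C$, which does not affect the outputs, and let $r$ now count this message too. For some constant $K\ge1$ and all large $n$,
\[4\eps r\le K\qquad\text{and}\qquad\eps\le1/(500\sqrt r).\]
All inequalities below are asserted for all large $n$.

For sequences indexed by $t=0,\dots,r-1$, let $\la U,V\ra=\sum_t\E[U_tV_t]$ in an honest execution, and let $\|U\|^2=\la U,U\ra$. Products of sequences are termwise. A sequence is \emph{public} if its $t$th term is efficiently computable from the first $t$ messages and a common random string. A \emph{predictor} is a public sequence with values in $[-1,1]$. Let $z_t$ be the backup at time $t$ of the party who receives message $t+1$.

We apply Theorem~\ref{thm:dich} to protocols that announce a uniform $t$ and the random string, and then exchange the first $t$ messages. We always multiply its conclusion by $r$.

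\subsection{Fairness as Multiaccuracy}

\begin{lemma}\label{lem:fair}
Suppose Alice can efficiently compute $\lambda_t$ at time $t$, and $\sum_t|\lambda_t|\le\Lambda$ always, for a known $\Lambda$. Then $|\la\lambda,b-C\ra|\le4\eps\Lambda$. The same holds with the parties exchanged.
\end{lemma}
\begin{proof}
Let $\lambda^+$ be the positive part of $\lambda$. Alice draws a uniform threshold in $[0,\Lambda]$, and halts at the first $t$ for which $\sum_{s\le t}\lambda_s^+$ exceeds it. Bob's expected output is $\la\lambda^+,b-C\ra/\Lambda$, which lies in $[-2\eps,2\eps]$. Treat the negative part in the same way.
\end{proof}

In particular, every predictor $X$ satisfies
\begin{equation}\label{eq:ma}
|\la X,a-C\ra|\le K,\qquad|\la X,b-C\ra|\le K,\qquad|\la X,z-C\ra|\le2K.
\end{equation}
Let $G(X)=2\la X,C\ra-\|X\|^2$ and $G_0=\la a,b\ra$. The next lemma locates the best achievable gain up to a constant.

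\begin{lemma}\label{lem:window}
Some predictor has $G(X)\ge G_0-41K$. Every predictor has $G(X)\le G_0+51K$.
\end{lemma}
\begin{proof}
Take $\gamma=1/(4r)$. Applying \eqref{eq:sharp} to the outputs $a_t,b_t$, and then \eqref{eq:ma}, gives
\[G_0\le\la f,a+b\ra-\|f\|^2+19\la g,a-b\ra+1\le G(f)+41K.\]
Given $X$, apply \eqref{eq:crude} to the outputs $(a_t-X_t)/2$ and $(X_t-b_t)/2$. Their average is $(a_t-b_t)/4$, so by \eqref{eq:ma},
\[G(X)-G_0-2K\le\la a-X,X-b\ra\le24\la h,a-b\ra+1\le49K.\qedhere\]
\end{proof}

\subsection{Calibration Forces the Predictions to Move}

Given a predictor $X$, set $X_r=C$ and define
\[R_t=C-X_t,\qquad\Delta_t=X_{t+1}-X_t,\qquad I_t=\mathbf1\Big[\sum_{s<t}\Delta_s^2\le1\Big],\qquad u_t=I_t\Delta_t.\]
The sequence $I$ is public, and the sender of message $t+1$ can compute $u_t$ at time $t$. We always have $\sum_tu_t^2\le5$. Let $S$ be the shift, with $(SW)_0=0$ and $(SW)_t=W_{t-1}$. Since $\Delta_t=R_t-R_{t+1}$ and $R_r=0$, every sequence $W$ satisfies
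\begin{equation}\label{eq:parts}
\la W,\Delta\ra=\la(1-S)W,R\ra.
\end{equation}

A martingale that travels from $0$ to $\pm1$ has substantial quadratic variation. The weak martingales of \cite{BHMO18,HMO18} are efficient substitutes for this purpose. Here one calibration test is enough, and no eavesdropper is involved.

\begin{lemma}\label{lem:cal}
Every predictor can be replaced by one with $\|u\|^2\ge0.45$, while decreasing $G$ by at most $o(1)$.
\end{lemma}
\begin{proof}
Fix the predictor's random string, and regard it as one circuit that outputs all the $X_t$. Set $X_0=0$, which cannot decrease $G$ because $\E[C]=0$.

Let $w=(1-S)(IX)$. The term $w_t\in[-2,2]$ depends only on $X_0,\dots,X_t$, and $w_0=0$. By sampling, either certify $\la w,R\ra\le0.04$ and stop, or certify $\la w,R\ra\ge0.02$. In the latter case, replace $X$ by $\clip(X+w/(200r))$ and repeat. Each update raises $G\in[-3r,r]$ by $\Omega(1/r)$ and adds a fixed polynomial to the circuit size. So the process is efficient.

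When it stops, \eqref{eq:parts} gives $\la IX,\Delta\ra\le0.04$. Let $T$ be the first $t<r$ with $I_t=0$, or $r$ if there is none. Telescoping gives
\[X_T^2=2\sum_tI_tX_t\Delta_t+\sum_tu_t^2.\]
Either $T=r$ and $X_T^2=1$, or $\sum_tu_t^2>1$. In both cases $X_T^2+\sum_tu_t^2\ge1$. Taking expectations gives $2\|u\|^2\ge0.92$. Sampling failures have exponentially small probability, and the lemma follows.
\end{proof}

\subsection{Improving the Predictors}

We maintain a predictor $X$ of the coin and a predictor $Y$ of the backup $z$. Define the potential
\[\Phi(X,Y)=2r-\|C-X\|^2-\|z-Y\|^2-2G_0.\]
By \eqref{eq:ma}, it is within $4K$ of $G(X)+G(Y)-2G_0$.

\begin{lemma}\label{lem:improve}
If $\Phi(X,Y)\ge-86K$, there are predictors with $\Phi(X',Y')\ge\Phi(X,Y)+10^{-5}/K$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cal} to $X$, after which $\Phi\ge-87K$. We have
\[G\big(\tfrac{X+Y}2\big)=\tfrac12\big(G(X)+G(Y)\big)+\tfrac14\|X-Y\|^2,\]
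so Lemma~\ref{lem:window} gives $\|X-Y\|^2\le400K$.

Let $R'=z-Y$. Expand $R'_t=(z_t-C)+R_{t+1}+\Delta_t+(X_t-Y_t)$ and use \eqref{eq:parts} to get
\[\la u,R'\ra=\la u,z-C\ra+\|u\|^2+\la W,R\ra,\qquad W=Su+(1-S)\big(I(X-Y)\big).\]
The sequence $W$ is public, and $\|W\|\le\sqrt5+40\sqrt K\le43\sqrt K$. Since $\sum_t|u_t|\le\sqrt{5r}$, applying Lemma~\ref{lem:fair} once for each sender gives $|\la u,z-C\ra|\le8\eps\sqrt{5r}\le0.04$. Therefore
\begin{equation}\label{eq:lower}
\la u,R'\ra\ge0.41+\la W,R\ra.
\end{equation}

Now let the sender output $u_t/2$ and the receiver output $R'_t/2$. (Rounding the latter keeps $z_t$ with probability $|z_t-Y_t|/2$ and otherwise randomizes it. This is the residual measure of \cite{TTV09,CGKR25}.) By \eqref{eq:crude} with $\gamma=1/(400r)$, there is a predictor $h$ with
\begin{equation}\label{eq:upper}
\la u,R'\ra\le24\la h,u+R'\ra-48\|h\|^2+0.01.
\end{equation}
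Define the public sequences $H=24(1-S)(Ih)-W$ and $H'=24h$. Let $N=0.4+48\|h\|^2$. Combining \eqref{eq:parts}, \eqref{eq:lower} and \eqref{eq:upper} gives
\[\la H,R\ra+\la H',R'\ra\ge N,\]
while
\[\|H\|^2+\|H'\|^2\le5184\|h\|^2+3698K\le10^4KN.\]
Put $\theta=10^{-4}/K$, $X'=\clip(X+\theta H)$ and $Y'=\clip(Y+\theta H')$. The potential rises by at least $2\theta N-\theta N\ge0.4\,\theta$. Subtracting the $o(1)$ lost in calibration proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ be the predictor supplied by Lemma~\ref{lem:window}, and let $Y=X$. Then $\Phi\ge-86K$. Apply Lemma~\ref{lem:improve} a total of $\lceil2\cdot10^7K^2\rceil$ times. This number is constant, so the resulting predictors are efficient. They have $\Phi\ge114K$. But Lemma~\ref{lem:window} gives $\Phi\le106K$ for every pair of predictors, a contradiction.
\end{proof}

\section{The Limits of the Reduction}\label{sec:barrier}

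\paragraph{The session model.}
Local computation and public communication are free. An algorithm is efficient if its calls to a dealer have total charge $\poly(n)$. The parties may open independent \emph{sessions}, all with parameter $n$. A session has hidden data and a clock $t$, which the parties advance in turn. Opening and advancing are public.

A party can read its current backup. Anyone can \emph{inspect} a session at level $j\ge1$, for a charge of $n^j$, and receive data determined by $j$, $t$ and the hidden data. The party whose turn it is may also inspect time $t+1$. All other calls have unit charge.

The proof of Theorem~\ref{thm:main} carries over to this model. It uses the protocol only by running or simulating prefixes, reading backups, and letting the sender look one message ahead. The model is weaker than an oracle separation, since parties cannot hide a joint session from Eve.

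\paragraph{The dealer.}
Let $\ell=\lfloor(\ln r)^{1/5}\rfloor$ and $\lambda^2=4\ln r/r$. Let $\beta=C_1\ell^4\lambda^2$ for a large constant $C_1$, and let $T$ be the largest odd integer at most $r-\ell$. A session consists of the following.
\begin{itemize}
\item A uniform bit $\sigma$, and signal bits $s_1,\dots,s_T$ that are independent with mean $\lambda\sigma$ given $\sigma$. Put $\theta_t=\E[\sigma|s_{\le t}]$, with $\theta_t=0$ for $t\le0$.
\item Backups that are independent given the signals. The initial backups are uniform, and the receiver of message $t$ gets a new backup $d_t$ with mean $\theta_t$.
\item An independent flag for each level, raised with probability $\beta$.
\end{itemize}
Inspecting time $t$ at level $j$ returns $s_{\le t-\ell+j}$. If flag $j$ is raised, it also returns all signals and backups. At time $r$, both parties inspect at level $1$ and output the majority $C$ of the signals. By Hoeffding's inequality, $\Pr[C\ne\sigma]\le1/r$.

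For $t\le T$ and $z=\pm1$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\frac{1+z\theta_t}{1+z\theta_{t-1}}=\frac{1+zs_t\lambda}{1+s_t\lambda\theta_{t-1}}=1+O(\lambda),\qquad|\theta_t-\theta_{t-1}|\le2\lambda(1-\theta_{t-1}^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
\emph{Fairness.} An efficient attacker uses levels up to some constant $c$, and $c\le\ell-2$ for large $n$. One of these flags is raised with probability at most $\ell\beta$. Suppose none is, and suppose the attacker declines to send message $t+1$.

Its decision depends only on $s_{<t}$ and its own backups, the last of which is $d_t$. Given these, the honest party's backup has mean $\theta_{t-1}$. The conditional mean of $\sigma$ differs from this by
\[\big|\E[\theta_t-\theta_{t-1}\mid s_{<t},d_t]\big|=\frac{\Var(\theta_t\mid s_{<t})}{1+d_t\theta_{t-1}}\le8\lambda^2.\]
The halting events are disjoint, so the bias is $O(\lambda^2+\ell\beta+1/r)=O(\log^2r/r)$.

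\emph{No key agreement.} Suppose the parties use levels up to $c$. Eve waits until they finish. For a session whose clock ends at $t$, she inspects levels $1,\dots,c+1$. She records the first $c$ flags and the prefix $s_{\le t_0}$, where $t_0=t+1-\ell+c$. If one of these flags is raised, she records all signals and backups.

Otherwise, the prefix contains every signal seen by either party. Condition on it. Backups up to time $t_0$ are then independent of each other and of later backups. Let $U$ and $V$ be Alice's and Bob's backups from times in $(t_0,t]$, of which there are at most $\ell$.

By \eqref{eq:bayes}, the likelihood of any value of $U$ varies by a factor $1+O(\ell^2\lambda)$ as the unseen signals vary. The same holds for $V$. As $U$ and $V$ are independent given the signals, the ratio
\[Q(U,V)=\frac{\Pr[U,V]}{\Pr[U]\Pr[V]}\]
is $1$ plus the covariance of the two normalized likelihoods. Hence $Q=1+O(\ell^4\lambda^2)$, and for large $C_1$ the measure $\mu=(\min Q)/Q$ takes values in $[1-\beta,1]$. Like the maximal measure of \cite{CGKR25}, it gives full weight to the most underrepresented outcome and lowers the rest. Reweighting by $\mu$ makes $U$ and $V$ independent.

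If flag $c+1$ is raised, Eve records all signals and backups with probability $(1-\mu(U,V))/\beta$. In every other case she records a blank, and she does not record flag $c+1$ itself. Given the signals and backups, a blank has probability exactly $\mu(U,V)$. So whatever she records, the two parties' data from this session are independent given the record.

The transcript fixes all the clocks, and consistency with the transcript is a separate condition on each party's view. Hence the two views are independent given the transcript and all the records. Eve samples Bob's output from its conditional law. Her guess matches Alice's output exactly as often as Bob's does.
\end{proof}

\section{Conclusion and Future Work}

Optimally fair coin flipping requires infinitely-often key agreement for any polynomial number of messages. The proof consults constantly many eavesdroppers and uses calibration for the steps that need many updates.

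Three questions remain. Can Theorem~\ref{thm:barrier} be strengthened to an oracle separation? Can the key agreement in Theorem~\ref{thm:main} be made secure for all large $n$? And does optimal fairness imply oblivious transfer?

\end{document}
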